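# Last-Iterate Primal-Dual Rates and Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate solvers for the SVM and the Lasso return their last iterate and use its duality gap as a certificate. Without strong convexity, the known $O(1/T)$ rates for this gap require an averaged or randomly chosen iterate, while the known rate for the last iterate is $O(1/\sqrt T)$. We prove the $O(1/T)$ rate for the last iterate. For unmodified SDCA and Lasso coordinate descent on $n$ coordinates, the bound matches the averaged rate up to a factor $\log n$.

The same technique shows that the last iterate of SGD on smooth convex losses attains the averaged rate up to logarithms, for every constant step size in the stable range. This improves the exponent for random projections onto convex sets from $1/2$ to the optimal value $1$. For the randomized Kaczmarz method we prove the exact order $1/T$.

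## 1 Introduction

A duality gap tells a practitioner whether further training can still improve a model. Dünner, Forte, Takáč and Jaggi (2016) showed how to attach such a certificate, with a convergence rate, to any algorithm for
$$\min_{\alpha\in\mathbb R^n} f(A\alpha)+g(\alpha).$$
Their conversion loses a square root: suboptimality $O(1/T)$ gives a gap of $O(1/\sqrt T)$. For coordinate descent they recover $O(1/T)$ by averaging, as Shalev-Shwartz and Zhang (2013) did for stochastic dual coordinate ascent (SDCA). Their Remark 2 attributes the improvement to averaging.

Practical solvers do not average, and for the Lasso averaging also harms sparsity. The difficulty in analyzing them is that the gap is not monotone. One coordinate update can increase the residuals of all other coordinates, so a bound on a time average leaves room for a spike at the final step. The same difficulty arises for stochastic gradient descent (SGD) with large steps and for the Kaczmarz method. We show that in expectation these spikes are at most polylogarithmic.

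**Contributions.**

- We remove the square-root loss for every algorithm satisfying two standard one-step inequalities (Theorem 2).
- For quadratic $f$, which covers the Lasso and SDCA with any Lipschitz loss, the last iterate of coordinate descent has the averaged rate up to a factor $\log n$ (Theorem 4). The bound is tight up to that factor.
- For arbitrary smooth $f$, the same guarantee holds after damping the step by $\log n$ (Theorem 5).
- For constant-step SGD, we replace the polynomial loss in existing last-iterate bounds by a polylogarithmic one (Theorem 9). For consistent least squares we remove the loss entirely (Theorem 10).

| Method | Quantity at the last iterate | Previous rate | This paper |
|---|---|---|---|
| SDCA, Lasso coordinate descent | duality gap | $T^{-1/2}$ | $\log n/T$ |
| Damped coordinate descent, smooth $f$ | duality gap | $T^{-1/2}$ | $\log n/T$ |
| SGD, unit step, interpolation | excess loss | $T^{-1/2}$ | $\log^3T/T$ |
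| Random convex projections | mean squared distance | $T^{-1/2}$ | $\log^2T/T$ |
| Randomized (block) Kaczmarz | mean squared residual | about $T^{-3/4}$ | $1/T$ |

*Table 1. Expected rates, with problem-dependent scale factors omitted.*

## 2 Related Work

**Certificates.** The closest results are Theorems 4 and 9 of Dünner et al. (2016) and Theorem 2 of Shalev-Shwartz and Zhang (2013). Dünner et al. also obtain an $O(1/T)$ last-iterate gap by switching to an accelerated method. Burns and Liang (2026) and Grimmer and Wang (2026) construct certificates for full-gradient methods by aggregating information along the trajectory. We keep the algorithm and evaluate the gap at its current point.

**Last iterates of stochastic methods.** The standard technique compares the trajectory with one of its earlier points (Shamir and Zhang, 2013). For 1-smooth losses and step size $\gamma$, Attia et al. (2025) obtain the averaged SGD rate times $T^{\gamma/2}$, up to logarithms. Garrigos et al. (2025) give related bounds. At $\gamma=1$ in the interpolation regime this yields $T^{-1/2}$, improving the $T^{-1/4}$ of Evron et al. (2025). Attia et al. asked whether this rate is optimal. Dereziński and Dong (2026) obtained an exponent of about $3/4$ for quadratics.

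**Ideas we build on.** We use the Shamir–Zhang recursion in Lemma 11 and Appendix E. The logarithmic damping in Theorem 5 follows the corresponding step-size choice in the SGD papers above. Comparing a trajectory with its time shift is the classical proof that a convex gradient flow slows down (Brézis, 1973). Driving two runs with the same samples is standard in stability analysis (Hardt et al., 2016). To our knowledge, the new ingredients are the comparison with an independent future iterate in Lemma 1, the use of shifts at all dyadic scales, and the complex random step sizes in Theorem 10.

## 3 Setup and Primal-Dual Structure

We consider the dual pair
$$\min_\alpha\ \mathcal D(\alpha):=f(A\alpha)+g(\alpha),\tag{A}$$
$$\min_w\ \mathcal P(w):=f^*(w)+g^*(-A^\top w).\tag{B}$$
Here $f$ is convex and $1/\beta$-smooth, and $g$ is closed, proper and convex. Define
$$w(\alpha):=\nabla f(A\alpha),\qquad \psi_\alpha(z):=\langle w(\alpha),Az\rangle+g(z).$$
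Convexity of $f$ gives
$$\mathcal D(\alpha)-\mathcal D(z)\le\psi_\alpha(\alpha)-\psi_\alpha(z).\tag{1}$$

**Duality gap.** Fix a compact convex set $\mathcal B$ containing all iterates and a minimizer $\alpha^\star$. The certificate is
$$G(\alpha):=\max_{z\in\mathcal B}\,[\psi_\alpha(\alpha)-\psi_\alpha(z)].$$
If $\operatorname{dom}g\subseteq\mathcal B$, this is the usual gap $\mathcal P(w(\alpha))+\mathcal D(\alpha)$. Otherwise it is the gap after restricting $g$ to $\mathcal B$, which is the Lipschitzing trick of Dünner et al. In both cases $G(\alpha)\ge\mathcal D(\alpha)-\mathcal D(\alpha^\star)$.

Throughout, $C$ denotes an absolute constant whose value may change, and $\ell:=1+\log n$.

## 4 Primal-Dual Guarantees for General Algorithms Solving (A)

Let the iterates $\alpha^{(t)}\in\operatorname{dom}g$ form a Markov chain with a fixed starting point, and put
$$\Phi_t:=\mathbb E\,\mathcal D(\alpha^{(t)})-\mathcal D(\alpha^\star).$$
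Fix a Euclidean norm $\|\cdot\|_q$, an upper bound $\rho>0$ on the diameter of $\mathcal B$ in this norm, and an integer $\tau\ge1$. We call $\tau$ consecutive steps a *pass*.

We assume that one step $\alpha\mapsto\alpha^+$ satisfies, for all $z\in\operatorname{dom}g$ and $s\in[0,1]$,
$$\mathbb E\big[\tfrac12\|\alpha^+-z\|_q^2+\mathcal D(\alpha^+)\big]\le\tfrac12\|\alpha-z\|_q^2+\mathcal D(\alpha)-\tfrac1\tau\big(\mathcal D(\alpha)-\mathcal D(z)\big),\tag{C1}$$
$$\mathcal D(\alpha)-\mathbb E\,\mathcal D(\alpha^+)\ge\tfrac1\tau\big(sG(\alpha)-\tfrac12s^2\rho^2\big).\tag{C2}$$
The first inequality underlies the usual suboptimality analysis of coordinate descent (Nesterov, 2012; Lu and Xiao, 2015). The second underlies the analysis of SDCA. Taking $z=\alpha$ in (C1) shows that $\Phi_t$ is nonincreasing.

The next lemma says that progress cannot concentrate in the final pass.

**Lemma 1.** *Under (C1), for all $\tau\le j\le T$,*
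$$\Phi_{T-\tau}-\Phi_T\le\frac{8\tau}{j}\,(\Phi_{T-j}-\Phi_T).$$

Define the burn-in time and the number of subsequent passes by
$$t_0:=\Big\lceil\tau\log\max\{1,2\Phi_0/\rho^2\}\Big\rceil,\qquad K:=\frac{T-t_0}{\tau}.$$

**Theorem 2.** *Assume (C1) and (C2). If $K\ge10$, then*
$$\frac1\tau\sum_{t=T-\tau}^{T-1}\mathbb E\,G(\alpha^{(t)})\le\frac{10\rho^2}{K}.$$
*If $K\ge10\sqrt\tau$, then also $\mathbb E\,G(\alpha^{(T)})\le10\sqrt\tau\,\rho^2/K$.*

The last iterate therefore has rate $O(1/T)$ for every such algorithm. For coordinate descent $\tau=n$, and it remains to remove the factor $\sqrt n$.

## 5 Extending Average Bounds to Single Iterates

**Shift trick.** Let $r_t$ be the root mean square length of the update at time $t$. Start two runs from $\alpha^{(a)}$ and $\alpha^{(a+s)}$, and give them the same fresh random indices. Their laws remain $s$ steps apart.

If the algorithm is stable, the total squared difference between the updates of the two runs is controlled by their initial squared distance. Convexity makes that squared distance proportional to $s$, whereas the triangle inequality would give $s^2$. This is the regularity required by the following lemma.

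**Lemma 3.** *Let $N=2^k$ and $r_1,\dots,r_N\in\mathbb R$. Suppose that*
$$\sum_{u=1}^{N-s}(r_{u+s}-r_u)^2\le\kappa s\qquad\text{for }s=1,2,4,\dots,N/2.$$
*Then $r_N\le\frac1N\sum_{u=1}^Nr_u+\frac k2\sqrt\kappa$.*

Each time scale contributes an additive error. In the existing recursions each scale contributes a constant factor, and these factors multiply to a polynomial loss.

## 6 Coordinate Descent Algorithms

Let $g(\alpha)=\sum_ig_i(\alpha_i)$, and let $a_i$ be the columns of $A$. Choose weights $q_i>0$ and $\eta\in(0,1]$ such that, for all $v$, $\delta$ and $i$,
$$f(v+\delta a_i)\le f(v)+\delta\langle\nabla f(v),a_i\rangle+\tfrac12\eta q_i\delta^2.\tag{2}$$
If $\|a_i\|\le R$, one may take $q_i=R^2/(\beta\eta)$. The value $\eta=1$ gives undamped steps.

> **Algorithm 1.** At each iteration, draw $i\in[n]$ uniformly and independently, and add to $\alpha_i$ the step
> $$\delta_i(\alpha):=\arg\min_\delta\ \big\{\delta\,a_i^\top w(\alpha)+\tfrac12q_i\delta^2+g_i(\alpha_i+\delta)\big\}.$$

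For quadratic $f$ and $q_i=a_i^\top(\nabla^2f)a_i>0$, this is exact coordinate minimization, as in Algorithm 1 of Dünner et al. We use $\tau=n$ and $\|\alpha\|_q^2=\sum_iq_i\alpha_i^2$. Appendix D.1 verifies (C1) and (C2).

### 6.1 Last-Iterate Analysis for Coordinate Descent

**Theorem 4.** *If $f$ is quadratic and $K\ge10$, then Algorithm 1 satisfies*
$$\mathbb E\,G(\alpha^{(T)})\le C\rho^2\Big(\frac{\ell}{K}+\frac{\ell^3}{K^2}\Big).$$

**Theorem 5.** *For any smooth convex $f$ and $K\ge10n^{\eta/2}$, Algorithm 1 satisfies*
$$\mathbb E\,G(\alpha^{(T)})\le\frac{Cn^{\eta/2}\rho^2}{K}.$$

The choice $\eta=1/\ell$ makes $n^{\eta/2}\le\sqrt e$ and multiplies $\rho^2$ by $\ell$. The order $\rho^2/K$ cannot be improved.

**Proposition 6.** *For every even $n$ and $T\ge n$, there is a box-constrained least squares problem with $\rho^2=4n$ and $t_0=0$ on which exact coordinate minimization has $\mathbb E\,G(\alpha^{(T)})\ge\rho^2/(256K)$.*

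### 6.2 Application to SVMs and $L_1$-Regularized Problems

**Corollary 7.** *Run SDCA on $\frac1n\sum_i\phi_i(x_i^\top w)+\frac\lambda2\|w\|_2^2$, where the $\phi_i$ are convex, nonnegative and $L$-Lipschitz, and $0<\|x_i\|_2\le1$. Its last iterate has expected duality gap at most $\epsilon$ whenever*
$$T\ge t_0+10n\ell^2+\frac{C\ell L^2}{\lambda\epsilon}.$$

To see this, take $a_i=x_i/n$, $f(v)=\|v\|_2^2/(2\lambda)$, $g_i(\alpha_i)=\phi_i^*(-\alpha_i)/n$ and $\mathcal B=[-L,L]^n$. Theorem 4 applies with $\rho^2=4L^2/(\lambda n)$. Up to the factor $\ell$, the leading term is the one that Shalev-Shwartz and Zhang prove for averaged iterates.

**Corollary 8.** *Let $f\ge0$, $g=\lambda\|\cdot\|_1$, $\alpha^{(0)}=0$ and $0<\|a_i\|\le R$. Let $\mathcal B$ be the $L_1$-ball of radius $B=f(0)/\lambda$. Use exact coordinate minimization for the Lasso, or $q_i=\ell R^2/\beta$ for general $f$. Then $\mathbb E\,G(\alpha^{(T)})\le\epsilon$ whenever*
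$$T\ge t_0+17n\ell^2+\frac{C\ell\,nB^2R^2}{\beta\epsilon}.$$

The objective never increases, so $\mathcal B$ contains all iterates. Theorem 4 applies with $\rho^2=4B^2R^2/\beta$, and Theorem 5 applies with $\ell$ times this value. The certificate is the computable gap
$$\langle w,A\alpha\rangle+B\big[\|A^\top w\|_\infty-\lambda\big]_++\lambda\|\alpha\|_1,\qquad w=w(\alpha),$$
of Dünner et al.

## 7 Stochastic Gradient and Projection Methods

Let $F=\mathbb E f_\xi$ be finite, where each $f_\xi$ is convex and, after rescaling, 1-smooth in the Euclidean norm. Let $x^\star$ minimize $F$, with $\sigma^2:=\mathbb E\|\nabla f_\xi(x^\star)\|^2<\infty$. Consider
$$x^{(t+1)}=x^{(t)}-\gamma\nabla f_{\xi_t}(x^{(t)})$$
with i.i.d. samples $\xi_t$, and put $D:=\|x^{(0)}-x^\star\|$. Below, $\xi$ denotes a fresh sample.

**Theorem 9.** *Let $0<\gamma<2$, $T\ge4$, and $\mathcal E:=(2-\gamma)^{-3}\big(\frac{D^2}{\gamma T}+\gamma\sigma^2\big)$. Then*
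$$\mathbb EF(x^{(T)})-F(x^\star)\le C\mathcal E\log^3T,\qquad \mathbb E\|\nabla f_\xi(x^{(T)})\|^2\le4\sigma^2+C\mathcal E\log^2T.$$

For closed convex sets $\mathcal C_\xi$ with a common point $x^\star$, take $f_\xi=\frac12\operatorname{dist}^2(\cdot,\mathcal C_\xi)$ and $\gamma=1$. Each step is then a projection, $\sigma=0$, and
$$\mathbb E\operatorname{dist}^2(x^{(T)},\mathcal C_\xi)\le CD^2\log^2T/T.$$
For linear problems, a separate argument removes the logarithms.

**Theorem 10.** *Let $f_\xi(x)=\frac12(x-x^\star)^\top Q_\xi(x-x^\star)$ with $0\preceq Q_\xi\preceq I$, and let $0<\gamma\le1$. For every $T\ge0$,*
$$\mathbb EF(x^{(T)})\le\frac{D^2}{\gamma(T+1)}.$$

Block Kaczmarz is the case where $\gamma=1$ and the $Q_\xi$ are orthogonal projections. For a consistent system $Xx=b$, with rows sampled in proportion to their squared norms, we obtain
$$\mathbb E\|Xx^{(T)}-b\|^2\le\frac{2\|X\|_F^2D^2}{T+1}.$$
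The order $1/T$ is optimal. In one dimension, let $Q_\xi=1$ with probability $1/(T+1)$ and $Q_\xi=0$ otherwise. At $\gamma=1$ this gives $\mathbb EF(x^{(T)})\ge D^2/(2e(T+1))$.

## 8 Conclusions

Averaging improves the worst-case guarantees of SDCA, Lasso coordinate descent and constant-step SGD by at most logarithmic factors. Our results concern expectations under independent sampling. We have not determined whether the remaining logarithms are necessary, or whether the factor $\sqrt n$ can be removed for nonquadratic $f$ without damping. Exact line search for nonquadratic $f$ is not covered.

# Appendix

## A Proof of Lemma 1

Fix $a<T$. Let $z$ be a random point that is conditionally independent of the run after time $a$, given $\alpha^{(a)}$. Write $\Phi(z)=\mathbb E\,\mathcal D(z)-\mathcal D(\alpha^\star)$. Summing (C1) gives
$$\tfrac12\mathbb E\|\alpha^{(T)}-z\|_q^2+\frac1\tau\sum_{u=a}^{T-1}(\Phi_u-\Phi(z))\le\tfrac12\mathbb E\|\alpha^{(a)}-z\|_q^2+\Phi_a-\Phi_T.\tag{3}$$

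We apply (3) twice. First take $z=\alpha^{(a)}$. Then take $z$ to be the time-$T$ iterate of an independent continuation from $\alpha^{(a)}$. For the second choice,
$$\Phi(z)=\Phi_T,\qquad \mathbb E\|\alpha^{(a)}-z\|_q^2=\mathbb E\|\alpha^{(a)}-\alpha^{(T)}\|_q^2.$$
This distance cancels when the two inequalities are added. Dropping the remaining nonnegative distance yields
$$\sum_{u=a}^{T-1}(2\Phi_u-\Phi_a-\Phi_T)\le2\tau(\Phi_a-\Phi_T).$$

Put $S_j=\Phi_{T-j}-\Phi_T$ and $H_j=S_1+\dots+S_j$. With $j=T-a$, the last inequality reads
$$2H_j\le(j+2\tau)S_j.\tag{4}$$
Substituting $S_j=H_j-H_{j-1}$ gives $(j+2\tau)H_{j-1}\le(j+2\tau-2)H_j$. Hence $H_j/[(j+2\tau)(j+2\tau-1)]$ is nondecreasing in $j$.

The sequence $S_j$ is nonnegative and nondecreasing. For $j\ge2\tau$, using (4) again,
$$\tau S_\tau\le H_{2\tau}\le\frac{16\tau^2H_j}{(j+2\tau)(j+2\tau-1)}\le\frac{8\tau^2S_j}{j}.$$
For $\tau\le j<2\tau$, the claim follows from $S_\tau\le S_j$. ∎

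## B Proof of Theorem 2

Condition (C2) with $s=1$ gives $\Phi_{t+1}\le(1-1/\tau)\Phi_t+\rho^2/(2\tau)$. Thus $\Phi_{t_0}\le\rho^2$. Apply (3) between times $t_0$ and $t$ with $z=\alpha^\star$. By monotonicity,
$$\Phi_t\le\frac{3\tau\rho^2}{2(t-t_0+\tau)}\qquad(t\ge t_0).$$

For $K\ge2$, choose $j=\lceil(T-t_0)/2\rceil$. Then $\Phi_{T-j}\le3\rho^2/K$, and Lemma 1 gives
$$\Phi_{T-\tau}-\Phi_T\le48\rho^2/K^2.\tag{5}$$
Summing (C2) over the last pass bounds the average expected gap by $48\rho^2/(sK^2)+s\rho^2/2$. The choice $s=10/K$ proves the first claim.

Inequality (5) at time $T+1$ also gives $\Phi_T-\Phi_{T+1}\le48\rho^2/K^2$. Using (C2) at time $T$ with $s=10\sqrt\tau/K$ proves the second claim. ∎

## C Proof of Lemma 3

Let $\bar r_s$ be the mean of the last $s$ terms. By Cauchy–Schwarz,
$$\bar r_s-\bar r_{2s}=\frac1{2s}\sum_{u=N-2s+1}^{N-s}(r_{u+s}-r_u)\le\frac{\sqrt s\,\sqrt{\kappa s}}{2s}=\frac{\sqrt\kappa}2.$$
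Sum over $s=1,2,4,\dots,N/2$. ∎

## D Convergence Results for Coordinate Descent

Rescaling the coordinates, we may assume that $q_i=1$. Norms of vectors in $\mathbb R^n$ are then Euclidean.

### D.1 One-Step Inequalities

Define the model decrease
$$M(\alpha,w):=\max_{\delta\in\mathbb R^n}\big\{g(\alpha)-g(\alpha+\delta)-\langle w,A\delta\rangle-\tfrac12\|\delta\|^2\big\},$$
and put $M(\alpha):=M(\alpha,w(\alpha))$. For $w=w(\alpha)$, the maximizer is $\delta=(\delta_i(\alpha))_i$. The maximum separates as $M(\alpha)=\sum_im_i(\alpha)$ with $m_i\ge0$.

By (2), updating coordinate $i$ decreases $\mathcal D$ by at least $m_i(\alpha)$. Thus every run is monotone, and
$$\mathcal D(\alpha)-\mathbb E\,\mathcal D(\alpha^+)\ge M(\alpha)/n.\tag{6}$$

Optimality gives $-\delta\in\partial\psi_\alpha(\alpha+\delta)$. Also $\psi_\alpha(\alpha+\delta)=\psi_\alpha(\alpha)-M(\alpha)-\frac12\|\delta\|^2$. Therefore, for every $z$,
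$$\psi_\alpha(\alpha)-\psi_\alpha(z)\le M(\alpha)+\langle\delta,z-\alpha\rangle-\tfrac12\|\delta\|^2.\tag{7}$$

Condition (C1) follows from (1), (6), (7) and the identity
$$\tfrac12\mathbb E\|\alpha^+-z\|^2=\tfrac12\|\alpha-z\|^2-\tfrac1n\big(\langle\delta,z-\alpha\rangle-\tfrac12\|\delta\|^2\big).$$
For (C2), let $z\in\mathcal B$ attain the gap. Testing the maximum defining $M$ at $s(z-\alpha)$ gives $M(\alpha)\ge sG(\alpha)-s^2\rho^2/2$. Now apply (6).

Write
$$\delta^{(t)}=\delta(\alpha^{(t)}),\quad w^{(t)}=w(\alpha^{(t)}),\quad M_t=\mathbb EM(\alpha^{(t)}),\quad r_t=\big(\mathbb E\|\delta^{(t)}\|^2\big)^{1/2}.$$
Taking $z=\alpha$ in (7), and separately maximizing (7) over $\mathcal B$, gives
$$r_t^2\le2M_t,\qquad \mathbb E\,G(\alpha^{(t)})\le M_t+\rho r_t.\tag{8}$$

Finally, let $K\ge10$. By (5) and (6),
$$\frac1n\sum_{t=b}^{b+n-1}M_t\le\Lambda:=\frac{192\rho^2}{K^2}\qquad\text{for every }b\ge T-3n.\tag{9}$$

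### D.2 Proof of Theorem 5

Let $\bar M_j$ and $\bar R_j$ be the means of $M_t$ and $r_t^2$, respectively, over $T-j<t\le T$.

**Lemma 11.** *For $2\le j\le n$,*
$$\bar M_{j-1}\le\Big(1+\frac4n\Big)\bar M_j+\frac{\eta\bar R_j}{2(j-1)}.$$

*Proof.* Put $a=T-j+1$, and consider the nonnegative Bregman divergence
$$B_u=f(A\alpha^{(u)})-f(A\alpha^{(a)})-\langle w^{(a)},A(\alpha^{(u)}-\alpha^{(a)})\rangle.$$
For $a\le u\le T$, inequality (2) gives
$$\begin{aligned}n\,\mathbb E[B_{u+1}-B_u]&\le\mathbb E\langle w^{(u)}-w^{(a)},A\delta^{(u)}\rangle+\tfrac\eta2r_u^2\\&\le\mathbb EM(\alpha^{(u)},w^{(a)})-M_u+\tfrac\eta2r_u^2.\end{aligned}\tag{10}$$
The second line follows by testing the maximum defining $M(\alpha^{(u)},w^{(a)})$ at $\delta^{(u)}$.

Write $\psi=\psi_{\alpha^{(a)}}$. Monotonicity and (1) imply $\psi(\alpha^{(u)})\le\psi(\alpha^{(a)})$. Applying (7) at $\alpha^{(a)}$ and maximizing the resulting quadratic in $z$ gives
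$$\begin{aligned}M(\alpha^{(u)},w^{(a)})&=\max_z\big\{\psi(\alpha^{(u)})-\psi(z)-\tfrac12\|z-\alpha^{(u)}\|^2\big\}\\&\le M(\alpha^{(a)})+\langle\delta^{(a)},\alpha^{(u)}-\alpha^{(a)}\rangle.\end{aligned}$$
Moreover, by (8),
$$\mathbb E\langle\delta^{(a)},\alpha^{(u)}-\alpha^{(a)}\rangle=\frac1n\sum_{t=a}^{u-1}\mathbb E\langle\delta^{(a)},\delta^{(t)}\rangle\le\frac jn(M_a+\bar M_j).$$

Sum (10) over $u=a,\dots,T$ and use $B_a=0\le B_{T+1}$. This yields
$$(1-j/n)\bar M_j\le(1+j/n)M_a+\tfrac\eta2\bar R_j.$$
Consequently $M_a\ge(1-2j/n)\bar M_j-\frac\eta2\bar R_j$. Substitute this into $(j-1)\bar M_{j-1}=j\bar M_j-M_a$, and use $2j/(j-1)\le4$. ∎

Since $\bar R_j\le2\bar M_j$, Lemma 11 and (9) give
$$M_T\le\Lambda\prod_{j=2}^n\Big(1+\frac4n+\frac\eta{j-1}\Big)\le e^5n^\eta\Lambda.$$
Theorem 5 now follows from (8) and $K\ge10n^{\eta/2}$. ∎

### D.3 Proof of Theorem 4

Let $Q=A^\top(\nabla^2f)A$. Then $Q\succeq0$, and $Q_{ii}\le1$ by (2). Define
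$$W(\Delta)=\Delta^\top Q\Delta,\qquad V(\Delta)=\|\Delta\|^2+W(\Delta).$$

**Step 1: stability.** Consider two runs using the same indices, currently at $\alpha$ and $\alpha'$. Put
$$\Delta=\alpha-\alpha',\qquad h=Q\Delta,\qquad d=\delta(\alpha)-\delta(\alpha').$$
The optimality conditions and monotonicity of $\partial g_i$ give $(\Delta_i+d_i)(h_i+d_i)\le0$. If coordinate $i$ is selected, then
$$W(\Delta^+)-W(\Delta)\le2h_id_i+d_i^2\le-2\Delta_ih_i-2\Delta_id_i-d_i^2.\tag{11}$$

The change in $\|\Delta\|^2$ is $2\Delta_id_i+d_i^2$, and $\sum_i\Delta_ih_i=W(\Delta)\ge0$. Thus $\mathbb EV(\Delta^+)\le V(\Delta)$. Since $-2\Delta_id_i-d_i^2\le2\Delta_i^2-d_i^2/2$, inequality (11) also gives
$$n\,\mathbb E[W(\Delta^+)-W(\Delta)]\le2V(\Delta)-\tfrac12\|d\|^2.$$
Summing over at most $3n$ steps, we obtain
$$\sum\mathbb E\|d\|^2\le14n\,\mathbb EV(\Delta_{\rm initial}).\tag{12}$$

**Step 2: displacement.** Fix $a$ and $1\le s\le n$. Along a single run, let $\Delta^{(u)}=\alpha^{(u)}-\alpha^{(a)}$. Then
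$$\begin{aligned}\mathbb E\|\Delta^{(u+1)}\|^2&=\mathbb E\|\Delta^{(u)}\|^2+\tfrac2n\mathbb E\langle\Delta^{(u)},\delta^{(u)}\rangle+\tfrac1nr_u^2\\&\le(1+\tfrac1n)\,\mathbb E\|\Delta^{(u)}\|^2+\tfrac4nM_u.\end{aligned}$$
For $\Delta=\Delta^{(a+s)}$, it follows that $\mathbb E\|\Delta\|^2\le\frac{11}n\sum_{u=a}^{a+s-1}M_u$.

Let $J$ be the set of coordinates selected in these $s$ steps, and write $\psi=\psi_{\alpha^{(a)}}$. Because $f$ is quadratic and the run is monotone,
$$\begin{aligned}\tfrac12W(\Delta)&=\mathcal D(\alpha^{(a+s)})-\mathcal D(\alpha^{(a)})+\psi(\alpha^{(a)})-\psi(\alpha^{(a+s)})\\&\le\sum_{i\in J}m_i(\alpha^{(a)})+\tfrac12\|\Delta\|^2.\end{aligned}$$
The set $J$ is independent of $\alpha^{(a)}$ and contains each coordinate with probability at most $s/n$. Therefore
$$\mathbb EV(\Delta)\le\frac{2s}nM_a+\frac{22}n\sum_{u=a}^{a+s-1}M_u.$$
Average over $T-3n<a\le T-2n$ and use (9). For each $s$, some $a$ in this range satisfies
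$$\mathbb EV(\alpha^{(a+s)}-\alpha^{(a)})\le24s\Lambda/n.\tag{13}$$

**Step 3: the shift.** Start two runs from the jointly distributed pair in (13), and drive them with the same fresh indices. After $u-a$ steps, they have the laws of $\alpha^{(u+s)}$ and $\alpha^{(u)}$. The triangle inequality in $L^2$ bounds $(r_{u+s}-r_u)^2$ by the corresponding value of $\mathbb E\|d\|^2$. Hence (12) and (13) give
$$\sum_{u=T-2n}^{T}(r_{u+s}-r_u)^2\le336\,s\Lambda\qquad(1\le s\le n).$$

Let $N$ be the largest power of two not exceeding $n$, and fix $T-n<t\le T$. By (8) and (9), the mean of $r_{t-N+1},\dots,r_t$ is at most $2\sqrt\Lambda$. Lemma 3 gives
$$r_t\le(2+10\log_2n)\sqrt\Lambda.$$
Thus $\bar R_j\le C\ell^2\Lambda$ for all $j\le n$. Iterating Lemma 11 now yields $M_T\le C\ell^3\Lambda$. By (8),
$$\mathbb E\,G(\alpha^{(T)})\le C\ell^3\Lambda+C\ell\rho\sqrt\Lambda,$$
which is the claimed bound. ∎

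### D.4 Proof of Proposition 6

Put $\mu=n/(4T)$. Choose $A$ so that $Q=A^\top A$ is block diagonal with blocks
$$\begin{pmatrix}1&1-\mu\\1-\mu&1\end{pmatrix}.$$
Let $\alpha^\star=(\frac12,-\frac12,\dots,\frac12,-\frac12)$ and $f(v)=\frac12\|v-A\alpha^\star\|^2$. Let $g$ be the indicator of $\mathcal B=[-1,1]^n$, and start at zero. Then $\rho^2=4n$ and $t_0=0$.

An unconstrained coordinate step replaces one coordinate of the error $\alpha-\alpha^\star$ by $-(1-\mu)$ times its partner. All errors stay in $[-\frac12,\frac12]$, so these steps are feasible.

The mean error is multiplied by $I-Q/n$ at each step, and the initial error is an eigenvector of $Q$ with eigenvalue $\mu$. By Jensen's inequality,
$$\mathbb E\,G(\alpha^{(T)})\ge\Phi_T\ge\frac{n\mu}8\Big(1-\frac\mu n\Big)^{2T}\ge\frac{n^2}{64T}=\frac{\rho^2}{256K}.\qquad∎$$

## E Proof of Theorem 9

Put $\theta=2-\gamma$, $F_t=\mathbb EF(x^{(t)})-F(x^\star)$ and $r_t=(\mathbb E\|\nabla f_\xi(x^{(t)})\|^2)^{1/2}$. We use the standard inequality for convex 1-smooth functions,
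$$f_\xi(y)\ge f_\xi(x)+\langle\nabla f_\xi(x),y-x\rangle+\tfrac12\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2.\tag{14}$$

**Step 1: the average bound.** Let $h_t^2=\mathbb E\|\nabla f_\xi(x^{(t)})-\nabla f_\xi(x^\star)\|^2$. Applying (14) in both directions gives
$$h_t^2\le2F_t,\qquad \mathbb E\langle\nabla F(x^{(t)}),x^{(t)}-x^\star\rangle\ge F_t+\tfrac12h_t^2.$$
Also $r_t^2\le(1+\theta/4)h_t^2+(1+4/\theta)\sigma^2$ and $\gamma(1+\theta/4)\le2-\theta/2$. Expanding one step therefore gives
$$\mathbb E\|x^{(t+1)}-x^\star\|^2\le\mathbb E\|x^{(t)}-x^\star\|^2-\gamma\theta F_t+6\gamma^2\sigma^2/\theta.$$
Consequently
$$\sum_{t=0}^TF_t\le2T\Gamma,\qquad\Gamma:=\frac{D^2}{\gamma\theta T}+\frac{6\gamma\sigma^2}{\theta^2}.$$

Let $N$ be the largest power of two not exceeding $T/4$. The mean of $F_t$ over any $N$ consecutive indices in $[0,T]$ is at most $16\Gamma$. We will also use $r_t^2\le4F_t+2\sigma^2$ and $\gamma\sigma^2\le\Gamma$.

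**Step 2: displacement.** Expanding the steps and using convexity gives, for $b>a$,
$$\mathbb E\|x^{(b)}-x^{(a)}\|^2\le\sum_{u=a}^{b-1}\big[2\gamma(F_a-F_u)+\gamma^2r_u^2\big].\tag{15}$$
Each summand is at most $\gamma(2F_a+8F_u+2\Gamma)$. Fix $s\le N/2$ and average over $0\le a<N$. Some such $a$ satisfies
$$\mathbb E\|x^{(a+s)}-x^{(a)}\|^2\le162\,\gamma s\Gamma.$$

**Step 3: the shift.** For two runs using the same sample, put $\Delta=x-x'$ and $d=\nabla f_\xi(x)-\nabla f_\xi(x')$. Inequality (14) gives $\langle\Delta,d\rangle\ge\|d\|^2$, so
$$\|\Delta^+\|^2\le\|\Delta\|^2-\gamma\theta\|d\|^2.$$
Start these runs from the pair found in Step 2. As in Appendix D.3,
$$\sum_{u\ge N}(r_{u+s}-r_u)^2\le162\,s\Gamma/\theta.$$
For each $T-N<t\le T$, apply Lemma 3 to $r_{t-N+1},\dots,r_t$. Their mean is at most $\sqrt{64\Gamma+2\sigma^2}$, and hence
$$r_t^2\le4\sigma^2+C\theta^{-1}\Gamma\log^2T.\tag{16}$$
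Since $\Gamma/\theta\le6\mathcal E$, this proves the second assertion.

**Step 4: function values.** Let $\bar F_j$ and $\bar R_j$ be the means of $F_t$ and $r_t^2$ over $T-j<t\le T$. Inequality (15) with $a=T-j+1$ and $b=T+1$ gives $\bar F_j\le F_a+\gamma\bar R_j/2$. Equivalently,
$$\bar F_{j-1}\le\bar F_j+\frac{\gamma\bar R_j}{2(j-1)}.$$
Sum over $j=2,\dots,N$, and use (16) and $\bar F_N\le16\Gamma$. The result is $F_T\le C\theta^{-1}\Gamma\log^3T$. ∎

## F Proof of Theorem 10

Translate so that $x^\star=0$. Put $Q=\gamma Q_\xi$, $N=T+1$ and $X_0=x^{(0)}x^{(0)\top}$. The second moment of the iterates evolves by the linear map
$$\mathcal T(X)=\mathbb E[(I-Q)X(I-Q)].$$
Define the polynomial
$$p(\zeta)=\operatorname{tr}\big[((1-\zeta)\mathrm{Id}+\zeta\mathcal T)^N(X_0)\big].$$
Since $2Q-Q^2\succeq Q$,
$$-p'(1)=N\big(\mathbb E\|x^{(T)}\|^2-\mathbb E\|x^{(T+1)}\|^2\big)\ge2\gamma N\,\mathbb EF(x^{(T)}).\tag{17}$$

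Fix a complex number $\zeta$ with $|\zeta-1|=\frac12$. Let $\omega$ take the two values $\zeta\pm\sqrt{\zeta-\zeta^2}$ with equal probability, independently of $Q$. Then
$$\mathbb E\omega=\mathbb E\omega^2=\zeta,\qquad \mathbb E|\omega|^2=|\zeta|^2+|\zeta|\,|1-\zeta|\le2\operatorname{Re}\zeta.$$
The last inequality holds because $|\zeta|^2=2\operatorname{Re}\zeta-\frac34$ and $|\zeta|\le\frac32$.

Run $y^+=(I-\omega Q)y$ from $y^{(0)}=x^{(0)}$, with a fresh pair $(\omega,Q)$ at each step. Writing $y^*$ for the conjugate transpose,
$$\mathbb E\|y^+\|^2=\|y\|^2-2\operatorname{Re}\zeta\;y^*(\mathbb EQ)y+\mathbb E|\omega|^2\;y^*(\mathbb EQ^2)y\le\|y\|^2.$$
On the other hand, $\mathbb E\omega=\mathbb E\omega^2=\zeta$ shows that the unconjugated moment $\mathbb E[yy^\top]$ evolves by $(1-\zeta)\mathrm{Id}+\zeta\mathcal T$. Hence
$$|p(\zeta)|=\big|\mathbb E[y^{(N)\top}y^{(N)}]\big|\le\mathbb E\|y^{(N)}\|^2\le D^2.$$
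Cauchy's estimate on the circle $|\zeta-1|=\frac12$ gives $|p'(1)|\le2D^2$. Together with (17), this proves the theorem. ∎
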